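# The Cost of Learning KLT Basis Vectors from Quantized Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A blind Karhunen-Loeve Transform (KLT) coder learns its basis from the coefficients it transmits. We bound the resulting projection error for independent Gaussian frames of length $N$ and rank $r\le N/2$. Each frame is sent as $r$ coefficients of an orthonormal transform, scalar quantized to $b$ bits, plus $B$ bits of side information. Let $d=r(N-r)$. For every algorithm and almost every source, the convergence exponent is at most $2B/d$ bits per frame. When the nonzero eigenvalues equal one, the worst-case error summed over $n$ frames is at least $(1-o(1))\frac d{2b}\log_2L$ as $L=\min\{n/(N-r),\,r/B\}$ grows. A new algorithm meets this bound up to a factor $1+O((\log b)/b)$ and an additive $O(d\log^*b)$. It requires $b$ between a large constant and $\frac15\log_2r$, and $1\le L,N\le\exp(r^{1/6})$.

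## 1 Introduction

The KLT depends on the signal, so a receiver must either be told the basis vectors or infer them. Let the frames $x_1,x_2,\ldots\in\mathbb R^N$ be independent zero-mean Gaussian vectors. Their unknown correlation matrix $R$ has rank $r\le N/2$ and nonzero eigenvalues $1=\lambda_1\ge\cdots\ge\lambda_r=\lambda$. Frame $n$ is represented by the coefficients $\hat Q_{n-1}^Tx_n$, where $\hat Q_{n-1}$ has $r$ orthonormal columns. The error caused by an imperfect basis, and its running sum, are

$$\epsilon(n)=E\|x_n-\hat Q_{n-1}\hat Q_{n-1}^Tx_n\|^2,\qquad S(n)=\sum_{t=1}^n\epsilon(t).\tag{1}$$

Davila [1] showed how both ends can update the basis from the quantized coefficients and one extra coefficient along a search direction. His analysis predicts that, without quantization, the error falls by the factor $1-1/(N-r)$ per frame. He reports faster convergence with a codebook of search directions, and leaves the effect of quantization on the dynamics open.

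Other backward adaptive coders transmit all $N$ coefficients [2, 3]. Convergence results for subspace estimation from fewer, unquantized measurements appear in [4, 5]. The closest lower bound is that of Saad-Falcon, Ancelin and Romberg [6]. It concerns one eigenvector and vanishes when the source has rank one. Bandit PCA [7] treats cumulative error for adversarial data with scalar feedback, and Chi and Fu [8] recover subspaces from nonadaptive bits. General bounds for estimation from quantized samples [9] use the total number of bits per sample. Here that number is $rb+B$, and we will show that almost none of the $rb$ coefficient bits is informative once the basis is good.

Throughout, logarithms are to base 2, and

$$p=N-r,\qquad d=rp,\qquad L=\min\{n/p,\ r/B\},$$

with $r/0=\infty$. The number of logarithms needed to bring $b$ down to at most 1 is $\log^*b$.

In this paper we bound what any algorithm can achieve with $b$-bit coefficients and $B$ bits of side information. For equal eigenvalues and $L\ge256$, every algorithm has a source for which

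$$S(n)\ge\frac d{2b}\,(\log L-4\log\log L-15).\tag{2}$$

For any eigenvalues, the convergence exponent is at most $2B/d$ for almost every source. Hence the rate predicted in [1] cannot survive quantization when $r>2B\ln2$. We then give an algorithm that attains the leading term of (2) for large $b$, in the range stated in the abstract, provided $b\log^*b=o(\log L)$. It does so even when $B=0$.

## 2 Tracking with Quantized Coefficients

The sender and receiver share random numbers independent of the source. Let $\mathcal H_n$ consist of these numbers and everything transmitted through frame $n$. A *$(b,B)$ tracker* processes frame $n$ as follows:

1. Both ends compute from $\mathcal H_{n-1}$ an $N\times r$ matrix $\hat Q_{n-1}$ with orthonormal columns, and $r$ scalar quantizers. Each quantizer is an arbitrary measurable function with at most $2^b$ values.
2. The sender transmits the $r$ quantized entries of $\hat Q_{n-1}^Tx_n$.
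3. The sender transmits $B$ further bits, which may depend in any way on $x_1,\ldots,x_n$ and $\mathcal H_{n-1}$.

Here $b\ge1$ and $B\ge0$ are integers. Memory and computation are unrestricted. With $b$-bit quantizers, algorithm AKLT1 of [1] has $B=b$, and AKLT2 with $M$ codewords has $B=b+\lceil\log M\rceil$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and identify a basis with its range. Subspaces of dimension $r$ carry the metric

$$\operatorname{dist}(U,U')=\|P_{U'}^\perp P_U\|_F=\|P_U-P_{U'}\|_F/\sqrt2 .$$

If $U$ is the range of $R$, then

$$\lambda\,E\operatorname{dist}^2(U,\hat Q_{n-1})\le\epsilon(n)\le E\operatorname{dist}^2(U,\hat Q_{n-1}).\tag{3}$$

For a $p\times r$ matrix $A$, let $U_A=\{(y,Ay):y\in\mathbb R^r\}$. Its projector $P_A$ satisfies $\|P_A-P_0\|\le\|A\|$. An orthonormal basis is

$$V_A=\begin{bmatrix}I\\A\end{bmatrix}(I+A^TA)^{-1/2}.$$

Multiplying by an orthonormal basis of $U_{A'}^\perp$ gives

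$$\operatorname{dist}(U_A,U_{A'})=\|(I+A'A'^T)^{-1/2}(A-A')(I+A^TA)^{-1/2}\|_F.$$

Hence

$$\operatorname{dist}(U_A,U_{A'})\le\|A-A'\|_F\le\tfrac{17}{16}\operatorname{dist}(U_A,U_{A'}),\tag{4}$$

where the second inequality requires $\|A\|,\|A'\|\le\frac14$. In that range we also have $\|V_A-V_{A'}\|_F\le1.26\|A-A'\|_F$. This holds because $(1+t)^{-1/2}$ is $\frac12$-Lipschitz for $t\ge0$, and such a bound carries over to symmetric matrices in the Frobenius norm.

Given a basis $Q$, let $\hat A(Q)$ minimize $\operatorname{dist}(U_{A'},Q)$ over $\|A'\|\le\frac14$. By the triangle inequality, every $A$ with $\|A\|\le\frac14$ satisfies

$$\|A-\hat A\|_F^2\le5\operatorname{dist}^2(U_A,Q),\qquad\|V_A-V_{\hat A}\|_F^2\le8\operatorname{dist}^2(U_A,Q).\tag{5}$$

Both our lower and upper bounds use the geometric Brascamp-Lieb inequality, in the form of [10, Theorem 1(i)]. If $w\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq I$, and the $f_i$ are nonnegative and measurable, then

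$$E\prod_if_i(w_i)\le\prod_i\left(Ef_i(w_i)^{1/\Gamma_{ii}}\right)^{\Gamma_{ii}}.\tag{6}$$

Coordinates with $\Gamma_{ii}=0$ are constant and are left out.

## 3 Limits on Convergence

Let $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_r)$ and $R_A=V_A\Lambda V_A^T$. For $0<\rho\le\frac18$, define

$$b_\rho=\frac b{1-4\rho}+\frac{2(1-\lambda)}{\lambda\rho}.$$

The first theorem says that, once the subspace is roughly known, a frame is informative only to the extent that the basis misses it. The passage from (6) to an entropy inequality is a known principle [11].

**Theorem 1:** Let $A$ be random with $\|A\|\le\rho^2$, and let $x\sim\mathcal N(0,R_A)$ given $A$. Let $Q=[q_1\ \cdots\ q_r]$ be fixed with orthonormal columns. Let $\hat y$ be obtained from $Q^Tx$ by any fixed $b$-bit scalar quantizers. Then

$$I(A;\hat y)\le b_\rho\,E\operatorname{dist}^2(U_A,Q).$$

**Proof:** Write $x=V_A(s+\sqrt\lambda\,g)$, where $s\sim\mathcal N(0,\Lambda-\lambda I)$, $g\sim\mathcal N(0,I)$ and $A$ are independent. Then $I(A;\hat y)\le I(A;\hat y\mid s)$. Put $\sigma_i=\|P_Aq_i\|$, so that

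$$\sum_i(1-\sigma_i^2)=\operatorname{dist}^2(U_A,Q).\tag{7}$$

Given $(A,s)$, the vector $Q^Tx/\sqrt\lambda$ is Gaussian. Its covariance $Q^TP_AQ\preceq I$ has diagonal entries $\sigma_i^2$. Applying (6) to the indicators of the shifted and scaled quantizer cells gives

$$\Pr(\hat y=c\mid A,s)\le\prod_i\Pr(\hat y_i=c_i\mid A,s)^{\sigma_i^2}.$$

Let $h_i\in[0,b]$ be the entropy of $\hat y_i$ at the given value of $(A,s)$. Taking logarithms and averaging, we get $H(\hat y\mid A,s)\ge\sum_iE[\sigma_i^2h_i]$. Since $H(\hat y\mid s)\le\sum_iH(\hat y_i\mid s)$, it follows that $I(A;\hat y)\le\sum_iT_i$, where

$$T_i=H(\hat y_i\mid s)-E[\sigma_i^2h_i]=I(A;\hat y_i\mid s)+E[(1-\sigma_i^2)h_i].\tag{8}$$

Let $\tau_i$ be the maximum of $\sigma_i$ over $\|A\|\le\rho^2$. Then $0\le\tau_i-\sigma_i\le\min\{2\rho^2,\,1-\sigma_i^2\}$.

If $\tau_i^2\le4\rho$, the first form in (8) gives $T_i\le b\le\frac b{1-4\rho}E(1-\sigma_i^2)$.

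If $\tau_i^2>4\rho$, then $u=\sigma_i/\tau_i\in[\frac12,1]$. Mutual information is at most the average divergence from any law that does not depend on $A$. Given $s$, compare the law of $q_i^Tx$ with $\mathcal N(q_i^TV_{\hat A}s,\lambda\tau_i^2)$, where $\hat A=\hat A(Q)$. With $m_i=q_i^T(V_A-V_{\hat A})s$, the divergence in bits is

$$\frac1{\ln2}\left(\frac{u^2-1}2-\ln u+\frac{m_i^2}{2\lambda\tau_i^2}\right)\le4(1-u)^2+\frac{m_i^2}{4\lambda\rho}\le2\rho(1-\sigma_i^2)+\frac{m_i^2}{4\lambda\rho}.$$

The second form in (8) now gives

$$T_i\le(b+2\rho)E(1-\sigma_i^2)+\frac{Em_i^2}{4\lambda\rho}.$$

We have $b+2\rho\le b/(1-4\rho)$. By (5), $\sum_iEm_i^2\le8(1-\lambda)E\operatorname{dist}^2(U_A,Q)$. Summing over $i$ and using (7) completes the proof. Q.E.D.

A small error at frame $n$ requires information, and Theorem 1 charges that information to earlier errors.

**Theorem 2:** For every $(b,B)$ tracker, every $\Lambda$, every $n\ge1$ and every $\rho\in(0,\frac18]$, there is an $R$ with nonzero eigenvalues $\Lambda$ for which

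$$S(n)\ge\frac{\lambda d}{2b_\rho}\log\left(1+\frac{\rho^4bL}{1500}\right).$$

**Proof:** Let $A$ be uniform on a set $\mathcal A\subseteq\{\|A\|\le\rho^2\}$ of volume $v>0$, and let $R=R_A$. Put $\xi(t)=E\operatorname{dist}^2(U_A,\hat Q_{t-1})$ and $X(n)=\sum_{t\le n}\xi(t)$.

Given $A$, the frame $x_t$ is independent of $\mathcal H_{t-1}$. We may therefore apply Theorem 1 to the conditional law of $A$ given $\mathcal H_{t-1}$. The side information adds at most $B$ bits per frame, so the chain rule gives

$$I(A;\mathcal H_n)\le b_\rho X(n)+Bn.$$

By (5), $\mathcal H_n$ determines an estimate of $A$ with mean squared error at most $5\xi(n+1)$. The Gaussian law maximizes entropy for a given second moment, so

$$I(A;\mathcal H_n)\ge\log v-\frac d2\log\frac{10\pi e\,\xi(n+1)}d.$$

Combining the two bounds,

$$\xi(n+1)\ge c_{\mathcal A}\,2^{-2(b_\rho X(n)+Bn)/d},\qquad c_{\mathcal A}=\frac{d\,v^{2/d}}{10\pi e}.\tag{9}$$

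Let $\alpha=2b_\rho(\ln2)/d$ and $\mu=2B(\ln2)/d$. Then

$$e^{\alpha X(t+1)}\ge e^{\alpha X(t)}(1+\alpha\xi(t+1))\ge e^{\alpha X(t)}+\alpha c_{\mathcal A}e^{-\mu t}.$$

Also $\sum_{t=0}^{n-1}e^{-\mu t}\ge0.63\min\{n,1/\mu\}\ge0.63\,pL/(2\ln2)$. Summing over $t$ yields

$$X(n)\ge\frac d{2b_\rho}\log\left(1+\frac{0.63\,c_{\mathcal A}\,bL}r\right).\tag{10}$$

Now take $\mathcal A$ to be the whole ball. A $p\times r$ matrix with independent $\mathcal N(0,\varsigma^2)$ entries has expected norm at most $\varsigma(\sqrt p+\sqrt r)$ [16]. With $\varsigma=\rho^2/(4\sqrt p)$, it lies in $\mathcal A$ with probability at least $\frac12$. Its density is at most $(2\pi\varsigma^2)^{-d/2}$, so $v\ge\frac12(2\pi\varsigma^2)^{d/2}$ and $c_{\mathcal A}\ge r\rho^4/900$. By (3) and (10), the claimed bound holds on average over $A$, and hence for some $A$. Q.E.D.

Taking $\lambda=1$ and $\rho=1/\log L$ gives (2). As with Rissanen's bound for universal coding [12], the asymptotic obstruction applies to almost every source.

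**Theorem 3:** Fix a $(b,B)$ tracker, $\Lambda$, and $\rho\in(0,\frac18]$. Let $R=V\Lambda V^T$, where $V$ has orthonormal columns. For almost every $V$ under the uniform measure,

$$\limsup_{n\to\infty}\frac{\log\epsilon(n)}n\ge-\frac{2B}d.$$

If $B=0$, then also $\limsup_nS(n)/\log n\ge\lambda d/(2b_\rho)$ for almost every $V$.

**Proof:** Suppose the first claim fails. Then there are constants $C$ and $\theta>2B/d$, and a set $\mathcal S$ of positive measure, such that $\epsilon(n)\le C2^{-\theta n}$ for all $n$ and all $V\in\mathcal S$.

For a uniformly random orthogonal $O$, the matrix $OV_A$ is uniform for each $A$. By Fubini's theorem there is an $O$ for which $\mathcal A=\{\|A\|\le\rho^2:OV_A\in\mathcal S\}$ has positive volume. Rotate coordinates by $O$ and use this $\mathcal A$ in (9). By (3), $X(n)$ is bounded. Thus $\xi(n+1)\ge c\,2^{-2Bn/d}$ for some $c>0$, which contradicts $\theta>2B/d$.

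If the second claim fails, then $S(n)\le C+\theta\log n$ for all $n$ on a set of positive measure, with $\theta<\lambda d/(2b_\rho)$. The same choice of $\mathcal A$ contradicts (10). Q.E.D.

The exponent $2B/d$ is the familiar limit for describing $d$ parameters at $B$ bits per step, as in [13]. Theorem 3 shows that the other $rb$ bits in each frame add nothing to it.

## 4 Tracking Without an Extra Coefficient

To approach Theorem 2, a tracker must learn nearly $b$ bits for each unit of energy it misses. Our algorithm temporarily omits $k$ signal directions and uses the freed coefficients as probes orthogonal to the current estimate. It then regresses the probes on the remaining coefficients.

The omitted directions act as noise in this regression, which would limit its accuracy however large $b$ is. We remove the noise by *omitting the span of the $k$ most recently received frames*. The response of the probes along that span has just been measured and can be subtracted. Each repetition improves the subtraction, and uses only $k$ frames.

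From here on, $c,C,C_0,b_0$ denote positive constants depending only on $\lambda$. The values of $c$ and $C$ may change between lines, and the integer $b_0$ is chosen sufficiently large.

**Theorem 4:** Suppose that

$$b_0\le b\le\tfrac15\log r,\qquad 2r\le N\le\exp(r^{1/6}),\qquad 1\le L\le\exp(r^{1/6}).$$

The horizon $n=\infty$ is allowed if $B\ge1$. There is a $(b,B)$ tracker, depending on $n$ and $\lambda$, such that for every $R$ of rank $r$ with nonzero eigenvalues in $[\lambda,1]$,

$$S(n)\le\left(1+\frac{C\log b}b\right)\frac d{2b}\log L+Cd\log^*b.$$

It uses no side information if $n\le d/B$. Otherwise it also satisfies $\limsup_t\frac1t\log\epsilon(t)\le-2B/d$.

The algorithm has three stages.

**Acquisition.** For $CN$ frames, use a fresh uniformly random basis $Q$ and send the signs of the coefficients. Both ends form $u=\sqrt{N/r}\,Q\operatorname{sign}(Q^Tx)$. Let $U^\circ$ be the leading $r$-dimensional eigenspace of the sample correlation matrix of these vectors. This is a spectral estimator of the kind used in [8, 15]. Define

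$$\mathcal U=\{U':\|P_{U'}-P_{U^\circ}\|\le\tfrac1{20}\}.$$

**Passes.** Start with $\hat U=U^\circ$ and the error bound $D=r/b_0^3$. While $D>r/L$, run the pass in Table 1 with resolution $\beta=\min\{b,\lfloor(r/D)^{1/3}\rfloor\}$.

A pass uses the quantizer $\Delta$ that rounds to the nearest of $2^\beta-1$ equally spaced levels from $-\beta^5$ to $\beta^5$, with ties broken toward zero. The gain applied to the probes follows $D$, as in a zooming quantizer [14].

Let $\hat Q$ be an orthonormal basis of $\hat U$, and let $G$ hold $k$ orthonormal vectors in $\hat U^\perp$. Put $y=\hat Q^Tx$. When the signal subspace $U$ is a graph over $\hat U$, we have $G^Tx=Ky$ for an unknown $k\times r$ matrix $K$.

The state consists of a $k$-dimensional subspace $J\subset\mathbb R^r$ and an estimate $F=FP_J$ of $KP_J$. Let $W$ be an orthonormal basis of $J^\perp$. Let $O$ be a uniformly random $k\times k$ orthogonal matrix, drawn anew for each frame. The frame is sent in the basis

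$$\left[\ \hat QW\qquad(G-\hat QF^T)(I+FF^T)^{-1/2}O^T\ \right].\tag{11}$$

Its $r$ columns are orthonormal because $FW=0$. The coefficients are $W^Ty$ and $Ow$, where $w=(I+FF^T)^{-1/2}z$ and $z=(K-F)y$. Given a gain $\gamma$, both ends compute

$$\hat y=W\Delta(W^Ty),\qquad\hat z=\gamma(I+FF^T)^{1/2}O^T\Delta(Ow/\gamma).\tag{12}$$

> 1. Set $k=\lfloor r/\beta^2\rfloor$, $a^2=4kD/p$ and $\gamma^2=2a^2/k$.
> 2. Draw a uniformly random orthonormal basis of $\hat U^\perp$. Cover it by $\lceil p/k\rceil$ groups $G$ of $k$ vectors. The last two groups may overlap.
> 3. For each group, start with any $J$ and $F=0$.
>    - Repeat $\beta$ times (*short blocks*): send $k$ frames, then set $J=\operatorname{range}\hat Y$ and $F=\operatorname{clip}(\hat Z\hat Y^+)$.
>    - Send $\lceil r(1+1/\beta)\rceil$ frames (*long block*), then set $\hat K=F+\hat Z\hat Y^+$.
> 4. Assemble the rows of the matrices $\hat K$ into a $p\times r$ matrix $\tilde A$. Replace $\hat U$ by the member of $\mathcal U$ nearest in dist to the graph of $\tilde A$.
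> 5. Replace $D$ by $C_0\beta^{12}4^{-\beta}D$.

Table 1: One pass. The columns of $\hat Y$ and $\hat Z$ are the vectors (12) from the current block. The operation clip lowers singular values above $\frac14$ to $\frac14$. A short-block update is skipped if $\hat Y$ has rank below $k$.

**Completion.** If $n\le d/B$, keep the final estimate. Otherwise refine it through the side channel, as described in the proof of Theorem 4.

## 5 Algorithm Convergence

We use the following standard facts. The first four are in [16] and the fifth is in [17].

- **(F1)** An $m\times l$ standard Gaussian matrix, $m\ge l$, has least singular value at least $\sqrt m-\sqrt l-t$, except with probability $2e^{-t^2/2}$.
- **(F2)** A sum of $m$ independent variables with subexponential norm at most $M$ exceeds its mean by $t$ with probability at most $2\exp(-c\min\{t^2/(mM^2),\,t/M\})$.
- **(F3)** Take $m\ge N$ independent copies of a vector in $\mathbb R^N$ with subgaussian norm at most $C$. Their sample correlation matrix is within $C'\sqrt{N/m}$ of its mean in spectral norm, except with probability $2e^{-N}$. Here $C'$ depends only on $C$.
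- **(F4)** The unit ball and unit sphere of $\mathbb R^m$ have $\eta$-nets of size at most $(1+2/\eta)^m$.
- **(F5)** The projection of a unit vector on a uniformly random $k$-dimensional subspace of $\mathbb R^p$ has squared norm at most $2k/p$, except with probability $e^{-ck}$.

Call a probability *negligible* if it is at most $\exp(-cr^{1/5})$. The hypotheses give $r\ge32^{b_0}$, so $r$ is large. A union of $\exp(Cr^{1/6})$ events of negligible probability therefore has negligible probability. We write $\kappa=\beta^{10}4^{-\beta}$ and note that $r\kappa^2\ge r^{1/5}$.

**Lemma 1:** Except with negligible probability, acquisition gives $U\in\mathcal U$ and $\operatorname{dist}^2(U,U^\circ)\le r/b_0^3$.

**Proof:** Let $\theta=x/\|x\|$. We have $\|u\|^2=N$. Rotation invariance gives

$$u=\alpha\theta+\sqrt{N-\alpha^2}\,\omega.$$

Here $\alpha=\sqrt{N/r}\,\|Q^T\theta\|_1$ is independent of $\theta$. Given both, $\omega$ is uniform on the unit sphere of $\theta^\perp$. Thus

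$$Euu^T=c_1I+(E\alpha^2-c_1)E\theta\theta^T,\qquad c_1=\frac{N-E\alpha^2}{N-1}.$$

A coordinate of a uniform unit vector in $\mathbb R^N$ has mean modulus at least $\sqrt{2/(\pi N)}$. Hence $E\alpha^2\ge2r/\pi$ and $c_1\le1$. Write $x=R^{1/2}s$ with $s\sim\mathcal N(0,P_U)$. Since $\|x\|\le\|s\|$, we have $E\theta\theta^T\succeq(\lambda/r)P_U$. So $U$ is the leading eigenspace of $Euu^T$, with eigengap at least $\lambda/2$.

Since $\alpha\le\sqrt N\|Q^T\theta\|$, the even moments of $\alpha$ are at most those of $\|s\|$. Also $\|x\|\ge\sqrt\lambda\|s\|$. For a unit vector $v$, the even moments of $\alpha v^T\theta$ are therefore at most those of $\mathcal N(0,1/\lambda)$. The vector $\sqrt N\omega$ has bounded subgaussian norm, so $u$ has subgaussian norm at most $C$.

By (F3) and the Davis-Kahan theorem [18], $m$ frames give $\|P_U-P_{U^\circ}\|\le C\sqrt{N/m}$. Taking $m$ to be a large enough multiple of $N$ makes this at most $\min\{\frac1{20},b_0^{-3/2}\}$. Q.E.D.

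The next lemma controls the quantization error $g(t)=\Delta(t)-t$ without a white noise model. The function $g$ is odd, $|g(t)|\le|t|$, and $g(t)^2\le2\kappa$ for $|t|\le\beta^5$.

**Lemma 2:** Let $\zeta\sim\mathcal N(0,\Gamma)$ have dimension at most $r$, with $\frac\lambda2I\preceq\Gamma\preceq I$. Apply $g$ entrywise.

1. For every $v$, $E\exp(v^Tg(\zeta))\le\exp(\|v\|^2/2)$.
2. If $\max_i|v_i|\le\beta^4$, then $E\exp(v^Tg(\zeta))\le\exp(C\kappa\|v\|^2)$. In particular $Eg(\zeta)g(\zeta)^T\preceq C\kappa I$.
3. A matrix $\Phi$ whose columns are $m\le2r$ independent copies of $g(\zeta)$ has $\|\Phi\|\le C\sqrt r\,\beta^{-3/2}$, except with negligible probability.

**Proof:** By (6) and the oddness of $g$,

$$E\exp(v^Tg(\zeta))\le\prod_i\big(E\cosh(v_ig(\zeta_i)/\Gamma_{ii})\big)^{\Gamma_{ii}}.$$

Part 1 follows from $|g(t)|\le|t|$.

For part 2, use $\cosh t\le1+t^2e^{|t|}/2$ together with

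$$E\big[g(\zeta_i)^2\exp(2\beta^4|g(\zeta_i)|/\lambda)\big]\le C\kappa.$$

To verify this bound, note that on $|\zeta_i|\le\beta^5$ the exponential is bounded and $g^2\le2\kappa$. Elsewhere the integrand is at most $\zeta_i^2e^{\zeta_i^2/8}$, which contributes at most $Ce^{-\beta^{10}/4}$. Letting $v\to0$ gives the covariance bound.

For part 3, $\|\Phi\|\le2\max u^T\Phi v$, where $(u,v)$ ranges over at most $9^{3r}$ pairs from $\frac14$-nets of the two unit spheres. Let $u',v'$ retain the entries of $u,v$ with modulus above $\beta^2/\sqrt r$. Each has at most $l=\lceil r/\beta^4\rceil$ nonzero entries.

The matrix $M=uv^T-u'v'^T$ has $\|M\|_F\le1$ and entries of modulus at most $\beta^2/\sqrt r$. Applying part 2 to each column gives

$$E\exp(\beta^2\sqrt r\operatorname{tr}M^T\Phi)\le\exp(C\kappa\beta^4r)\le e^r.$$

So $\operatorname{tr}M^T\Phi\le9\sqrt r/\beta^2$ for all pairs, except with probability $9^{3r}e^{-8r}\le e^{-r}$.

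The remaining term $u'^T\Phi v'$ is at most the norm of a submatrix with at most $l$ rows and $l$ columns. The $\frac14$-nets for all such submatrices contain at most $\exp(Cl\log\beta)$ pairs in total. By part 1, all these norms are at most $C\sqrt{l\log\beta}$, except with probability $e^{-l}$. Q.E.D.

We now analyze a single block. Let $\delta=\|F-KP_J\|_F$ and $\Xi=\hat Z-K\hat Y$.

**Lemma 3:** Suppose that $U,\hat U\in\mathcal U$, $\|K\|_F\le a$, $\|F\|\le\frac14$ and $\delta\le a$ at the start of a block of $m$ frames. Conditionally on the past, the following hold except with negligible probability:

1. $\|\Xi\|_F^2\le C(m\delta^2+r\kappa a^2)$.
2. In a short block, $\hat Y$ has rank $k$ and $\|\hat Y^+\|\le C/\sqrt r$.
3. In a long block, $\hat Y$ has range $J^\perp$ and $\|\hat Y^+\|\le C\beta/\sqrt r$.

**Proof:** Since $\|P_U-P_{\hat U}\|\le\frac1{10}$, the covariance of $y$ lies between $\frac\lambda2I$ and $I$. Lemma 2 therefore applies to $\zeta=W^Ty$. Each column of $\Xi$ has the form

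$$\hat z-K\hat y=(KP_J-F)y-KWg(\zeta)+(\hat z-z).\tag{13}$$

We bound the mean and the subexponential norm of the squared length of each term.

For the first term, these are at most $\delta^2$ and $C\delta^2$. For the second, apply parts 2 and 1 of Lemma 2 to each row of $KW$ and sum over the rows. This gives $C\kappa a^2$ and $Ca^2$.

For the third term, $z$ is Gaussian with

$$E\|z\|^2\le\|KP_J^\perp\|_F^2+\delta^2\le2a^2=k\gamma^2.$$

Since $\|\hat z-z\|^2\le2\|z\|^2$, the subexponential norm is at most $Ca^2$. Let $t$ be an entry of $Ow/\gamma$. The moment bounds for a uniform unit vector and for a Gaussian vector give

$$Et^{2j}\le(2j-1)!!\,\frac{E\|w\|^{2j}}{(k\gamma^2)^j}\le((2j-1)!!)^2\le(2j)!.$$

Hence $E\cosh(t/2)\le\frac43$, and $Eg(t)^2\le2\kappa+Ce^{-\beta^5/4}\le C\kappa$. The mean of $\|\hat z-z\|^2$ is therefore at most $C\kappa a^2$.

The columns of $\Xi$ are independent. Apply (F2) with deviation $m\delta^2$ to the first term and with deviation $r\kappa a^2$ to the other two. The failure probabilities are at most $2e^{-ck}$ and $2e^{-cr\kappa^2}$. This proves part 1.

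Finally, $W^T\hat Y$ is the sum of a Gaussian matrix with columns $\zeta$ and the matrix $\Phi$ of Lemma 2. Apply (F1) with $t=\sqrt r/(10\beta)$. The least singular value of the Gaussian matrix is at least $c\sqrt r$ in a short block and at least $c\sqrt r/\beta$ in a long block. For $\beta\ge b_0$, the bound $C\sqrt r\beta^{-3/2}$ on $\|\Phi\|$ is less than half of either quantity. Parts 2 and 3 follow. Q.E.D.

**Lemma 4:** Suppose that $U,\hat U\in\mathcal U$ and $\operatorname{dist}^2(U,\hat U)\le D\le r/\beta^3$, with $b_0\le\beta\le b$. The squared distances from $U$ to the bases used during the pass sum to at most $(1+C/\beta)d$. Except with negligible probability, the new estimate has squared distance at most $C_0\beta^{12}4^{-\beta}D$ from $U$.

**Proof:** The orthogonal complement of the basis (11) is the orthogonal sum of a $k$-dimensional space and a subspace of $\hat U^\perp$. So each frame contributes at most $k+D\le k(1+2/\beta)$. The number of frames is

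$$\lceil p/k\rceil\big(\beta k+\lceil r(1+1/\beta)\rceil\big)\le(1+C/\beta)\,d/k.$$

This proves the first claim.

In coordinates adapted to $\hat U$, we have $U=U_A$ with $\|A\|\le\frac14$. By (4), $\|A\|_F^2\le2D$. Apply (F5) to the left singular vectors of $A$. Except with negligible probability, every group then has $\|K\|_F^2\le(2k/p)\|A\|_F^2\le a^2$.

Initially $\delta\le a$. After a short block, with $J'=\operatorname{range}\hat Y$,

$$\hat Z\hat Y^+=KP_{J'}+\Xi\hat Y^+.$$

Clipping keeps the row space inside $J'$. It is also the Frobenius projection onto a convex set containing $KP_{J'}$, so it does not increase the error. By Lemma 3, the new error $\delta'$ satisfies

$$\delta'^2\le C(k\delta^2/r+\kappa a^2)\le\delta^2/4+C\kappa a^2.$$

Thus the condition $\delta\le a$ persists, and $\delta^2\le C\kappa a^2$ after $\beta$ short blocks.

In the long block, $\hat K-K=(F-KP_J)+\Xi\hat Y^+$. Lemma 3 gives $\|\hat K-K\|_F^2\le C\beta^2\kappa a^2$. Summing over the groups,

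$$\|\tilde A-A\|_F^2\le C\beta^2\kappa D=C\beta^{12}4^{-\beta}D.$$

By (4), this also bounds $\operatorname{dist}^2(U_{\tilde A},U)$. Since $U\in\mathcal U$, moving to the nearest member of $\mathcal U$ at most doubles the distance to $U$. Q.E.D.

**Proof of Theorem 4:** By (3), it suffices to bound the expected sum of the squared distances from $U$ to the bases used. Each term is at most $r$, so acquisition contributes at most $CNr\le2Cd$.

A pass at resolution $\beta\ge b_0$ ends with

$$r/D\ge\frac{4^\beta}{C_0\beta^9}\ge8\cdot2^{3\beta/2}.$$

The next resolution is therefore at least $\min\{b,2^{\beta/2}\}$. Since $2^{\beta/2}/4\ge2^{\beta/4}$, the quantity $\beta/4$ is at least exponentiated in each pass until $\beta$ reaches $b$. This takes at most $\log^*b$ passes.

Each later pass divides $D$ by at least $2^{2b-C\log b}$. So there are at most $1+(\log L)/(2b-C\log b)$ later passes.

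Call the run successful if the conclusions of Lemmas 1 and 4 all hold. Failure has negligible probability. On a successful run, Lemma 4 shows that the passes contribute at most

$$\left(1+\frac{C\log b}b\right)\frac d{2b}\log L+Cd\log^*b,$$

and they end with $\operatorname{dist}^2(U,\hat U)\le r/L$.

If $n\le d/B$, then $L=n/p$. Keeping $\hat U$ contributes at most $nr/L=d$. Failure contributes at most $nr$ times a negligible probability, which is less than 1.

If $n>d/B$, then $r/L=B$, and $1\le B\le r$. The sender knows $U$, which is almost surely the span of its first $r$ frames. It sends one bit saying whether $U$ is a graph $U_A$ over $\hat U$ with $\|A\|_F^2\le2B$. This is so on every successful run. If it is not, the sender supplies a suitable $\hat U$ by rounding the entries of $P_U$, using at most $CN^2\log N$ bits. The number of frames up to this point is polynomial in $N$, so failure again contributes less than 1.

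Now $A$ lies in a known ball in $\mathbb R^d$ of radius $\varrho_0=\sqrt{2B}$. In round $j=1,2,\ldots$, the sender names a ball of radius $\varrho_j=2^{-j}\varrho_{j-1}$ containing $A$. By (F4), this takes $\lceil(j+2)d/B\rceil$ frames. Meanwhile both ends use the graph of the previous center, whose squared distance from $U$ is at most $\varrho_{j-1}^2$ by (4). The rounds contribute at most

$$\sum_j\lceil(j+2)d/B\rceil\,\varrho_{j-1}^2\le Cd.$$

Round $j$ ends at frame $(1+o(1))j^2d/(2B)$, and $\varrho_{j-1}^2=2^{-(1+o(1))j^2}$. This gives the stated exponent. Q.E.D.

## 6 Examples

**The algorithms of [1].** The convergence analysis in [1] measures the error outside the $(r+1)$-dimensional search space. For a Gaussian white noise search direction, this equals $(1-1/p)\epsilon(n)$, so it has the same exponent as $\epsilon(n)$.

By Theorem 3, the asymptotic factor per frame is at least $\exp(-2B(\ln2)/(rp))$ for almost every source. This exceeds $1-1/p$ whenever $r>2B\ln2$. With 8-bit coefficients, the factor $1-1/p$ is therefore unattainable by AKLT1 for $r\ge12$. With the 1000-word codebook of [1], we have $B=18$, and it is unattainable by AKLT2 for $r\ge25$. No other codebook of that size or update rule changes these conclusions. The experiments in [1] have $r=4$ and lie outside this range.

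**The optimal constant.** Let $S^*(n)$ be the infimum, over $(b,B)$ trackers, of the worst-case $S(n)$ for equal eigenvalues. Under the hypotheses of Theorem 4, if $b\to\infty$ and $b\log^*b=o(\log L)$, then

$$S^*(n)=(1+o(1))\,\frac{r(N-r)}{2b}\,\log\min\left\{\frac n{N-r},\frac rB\right\}.$$

**Fine quantization.** Let $b=\lfloor\frac15\log r\rfloor$ and $1\le B\le\sqrt r$, which includes the side information rate of AKLT1. For large $r$ and $2r\le N\le\exp(r^{1/6})$, inequality (2) and Theorem 4 give

$$r(N-r)\le S^*(\infty)\le C\,r(N-r)\log^*r.$$

## 7 Summary and Discussion

Lower bounds were proven for every tracker that sends $r$ scalar quantized coefficients of an orthonormal transform of independent, rank-$r$ Gaussian frames. For almost every source, the convergence exponent is limited by the side information alone. For equal eigenvalues, the least total error was determined to leading order in the range given in Section 6.

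The leading term has a simple interpretation. Describing a subspace to squared distance $r/L$ takes about $\frac d2\log L$ bits. That description would displace $\frac d{2b}\log L$ coefficients, each carrying unit energy. In this range, the best blind coder therefore loses as much energy as it would by transmitting the basis in place of some coefficients.

The lower bounds hold for all $b\ge1$, with explicit constants. The algorithm is an asymptotic construction: $b_0$ is large, and no claim is made about its performance at practical sizes. We have not determined the optimal constant for small $b$ or for a given unequal spectrum, nor whether the term $d\log^*b$ is necessary. Coders with a variable number of coefficients, such as AKLT3 in [1], are outside the model.
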